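# A characterization of the exact smooth reformulations of regularized kernel methods

Claude

*Autonomous unpublished manuscript*

**Abstract** A kernel method with a non-smooth convex loss can be rewritten, without approximation, as the unconstrained minimization of a smooth functional. We ask which other such reformulations exist, and how well conditioned they can be. The functional is required to be a sum of terms, each involving the loss of a single training example, but the terms may depend on all the coefficients and on the whole kernel matrix. For a generic kernel matrix, every reformulation valid for all convex losses is shown to be a multiple of the known one, plus penalties on the optimality equations. The least achievable condition number, with any fixed preconditioner, is then determined exactly. It equals the condition number of the kernel matrix under its best diagonal scaling, and it is attained by an explicit functional that needs no matrix inversion. Finally, lower bounds are proven for functionals and fixed-point equations tailored to one support vector regression loss. For totally positive kernel matrices, the first bound is sharp up to a factor of two and the second is exact.

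**Keywords** Kernel methods · Support vector machines · Smooth reformulation · Condition number · Operator splitting

## 1 Introduction

Regularized kernel methods estimate a function by balancing a loss on the training data against a Hilbert space norm (Schölkopf and Smola 2001). The losses that give support vector machines their sparsity have corners, so that algorithms for smooth minimization do not apply directly. The corners can be rounded off (Nesterov 2005), but this changes the estimator.

Dinuzzo and De Nicolao (2009) showed that no approximation is needed when the kernel matrix is positive definite. They described the optimum by fixed-point equations and integrated these into a convex functional with Lipschitz continuous gradient, leaving its computational value as an open issue. Their construction subtracts a diagonal matrix from the kernel matrix and replaces the loss by a Moreau envelope; see also Dinuzzo (2010). Related functionals include the implicit Lagrangian and the D-gap function (Mangasarian and Solodov 1993; Peng 1997), the forward-backward and Douglas–Rachford envelopes (Patrinos and Bemporad 2013; Patrinos et al. 2014), and the general envelope of Giselsson and Fält (2018). Each of these works analyzes a given formula. It is natural to ask whether a different formula could be smoother or better conditioned, especially if the kernel matrix may be preprocessed at will.

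We answer this question for all functionals of the coefficient vector that, like the original one, are additive over the training examples. The first of our three main results is a characterization. For a generic kernel matrix, a smooth reformulation valid for all convex losses is a multiple of that of Dinuzzo and De Nicolao, plus constants and terms that vanish quadratically where their equations hold.

The second result identifies the best possible condition number with that of the optimally scaled kernel matrix, a quantity going back to Forsythe and Straus (1955). Thus, although dense preconditioners and arbitrary nonlinear terms are allowed, they cannot improve on a diagonal scaling. Moreover, a reformulation with finite condition number cannot be twice differentiable.

The third result concerns support vector regression (SVR) with fixed parameters, and bounds both the conditioning of additive functionals and the contraction factor of additive fixed-point equations. The closest earlier results known to us concern operator splitting. Giselsson and Boyd (2017) found the worst-case rate of the Douglas–Rachford and Peaceman–Rachford methods, and chose the metric by minimizing a condition number. Ryu (2020) proved that these are essentially the only splittings of two operators that use each resolvent once, scalar linear combinations, and no extra variables. Woodworth and Srebro (2016) gave oracle lower bounds on specially constructed, non-separable problems. Our bounds instead hold for each given kernel matrix and place no restriction on the operations performed inside a term.

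The characterization is stated in Sect. 2 and the best condition number is found in Sect. 3. Section 4 deals with a fixed SVR loss, Sect. 5 contains examples, and Sect. 6 concludes. Two proofs are deferred to the Appendix.

We write vectors in bold and matrices in sans serif or Greek capitals. The $\mathbf e_i$ are the coordinate vectors, and $\preceq$ is the positive semidefinite order.

## 2 Characterization of smooth reformulations

Let $\mathsf K$ be the kernel matrix of $\ell\ge2$ training inputs, with columns $\mathbf k_i$ and diagonal part $\mathsf D$. We assume that $\mathsf K$ is positive definite and that there is no unpenalized bias, since otherwise the coefficients or the bias need not be unique (Burges and Crisp 1999). We also assume that $\mathsf K$ is irreducible, since a block diagonal matrix gives independent problems. In particular, $\mathbf e_i$ and $\mathbf k_i$ are linearly independent for every $i$.

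The output $y_i$ and the weight $C_i$ of an example are absorbed into a convex function $v_i=C_iV(y_i,\cdot):\mathbb R\to\mathbb R$. By the representer theorem, the coefficient vector $\hat{\mathbf a}(\mathbf v)$ associated with $\mathbf v=(v_1,\dots,v_\ell)$ minimizes

$$
J(\mathbf a;\mathbf v)=\sum_{i=1}^\ell v_i(\mathbf k_i^T\mathbf a)+\frac12\mathbf a^T\mathsf K\mathbf a. \tag{1}
$$

Equivalently, it is the only point common to the sets $Z_i(v_i)$, where

$$
Z_i(v):=\{\mathbf a:\ -a_i\in\partial v(\mathbf k_i^T\mathbf a)\}. \tag{2}
$$

For $\delta>0$, let $v^\delta(t):=\min_s\{v(s)+(t-s)^2/(2\delta)\}$ be the Moreau envelope of $v$. It is convex, its derivative is $1/\delta$-Lipschitz, and $p=(v^\delta)'(t)$ if and only if $p\in\partial v(t-\delta p)$ (Bauschke and Combettes 2011). Hence, for any $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_\ell)\succ0$, the function

$$
E_i(\mathbf a;v):=a_i+(v^{\delta_i})'(\mathbf k_i^T\mathbf a-\delta_ia_i) \tag{3}
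$$

vanishes exactly on $Z_i(v)$. Let $\mathbf E$ be the vector with components $E_i(\mathbf a;v_i)$, and define

$$
\Phi_\Delta(\mathbf a;\mathbf v):=\sum_{i=1}^\ell\Big[v_i^{\delta_i}(\mathbf k_i^T\mathbf a-\delta_ia_i)+\frac12a_i(\mathbf k_i^T\mathbf a-\delta_ia_i)\Big]. \tag{4}
$$

Then $\nabla\Phi_\Delta=(\mathsf K-\Delta)\mathbf E$. For $\Delta=\delta\mathsf D$, the equations $\mathbf E=\mathbf 0$ are the algebraic characterization of Dinuzzo and De Nicolao (2009). For small $\delta$, (4) is their smooth functional, up to a constant and the substitution $\mathbf z=(\Delta-\mathsf K)\mathbf a$.

**Definition 1** Let $\mathcal V$ be a family of convex losses. A functional

$$
\Phi(\mathbf a;\mathbf v)=\sum_{i=1}^\ell G_i(\mathbf a;v_i),\qquad \mathbf a\in\mathbb R^\ell,\quad \mathbf v\in\mathcal V^\ell,
$$

is a *smooth reformulation* for $\mathcal V$ if the gradients $\nabla\Phi(\cdot;\mathbf v)$ exist, have a common Lipschitz constant, and vanish at $\hat{\mathbf a}(\mathbf v)$. It has *condition number at most $\chi$* if there is $\mathsf M\succ0$ such that, for every $\mathbf v$ and almost every $\mathbf a$,

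$$
\mathsf M\preceq\nabla^2\Phi(\mathbf a;\mathbf v)\preceq\chi\mathsf M. \tag{5}
$$

The terms $G_i$ and the preconditioner $\mathsf M$ may depend on $\mathsf K$ in any way, and no regularity with respect to $v_i$ is assumed. A term independent of the losses can be included in $G_1$. The definition is unaffected by fixed invertible linear changes of the variable $\mathbf a$.

Two families will be used. The first is the family $\mathcal V_{\rm all}$ of all convex losses. The second is that of weighted SVR with a fixed $\epsilon\ge0$:

$$
\mathcal V_\epsilon:=\{C|y-\cdot\,|_\epsilon:\ C>0,\ y\in\mathbb R\},\qquad |r|_\epsilon:=\max\{|r|-\epsilon,0\}.
$$

We say that $\mathcal V$ is *rich* on an open ball $U$ if, for each $i$ and each hyperplane $H$ with normal $\mathbf e_i$ or $\mathbf k_i$ that meets $U$, some $v\in\mathcal V$ satisfies $H\cap U\subset Z_i(v)$.

The family $\mathcal V_\epsilon$ is rich on every ball in the positive orthant. For the hyperplane $a_i=c$, take $C=c$ and $y$ large. For $\mathbf k_i^T\mathbf a=c$, take $y=c+\epsilon$ and $C$ large. Similarly, the losses $-ct$ and $C|t-c|$ show that $\mathcal V_{\rm all}$ is rich on every ball.

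**Lemma 1** *Let $\Phi$ be a smooth reformulation for a family that is rich on $U$. The terms $G_i$ can be chosen so that their gradients have a common Lipschitz constant, and then the following hold.*

1. *There are locally Lipschitz fields $\boldsymbol\omega_i:U\to\mathbb R^\ell$, with $\sum_i\boldsymbol\omega_i=\mathbf 0$, such that $\nabla G_i(\mathbf a;v)=\boldsymbol\omega_i(\mathbf a)$ whenever $\mathbf a\in U\cap Z_i(v)$.*

2. *Let $\varphi$ be a smooth probability density with compact support in $U$, and let $\mathsf W_i:=\int\varphi\,D\boldsymbol\omega_i$ be the averaged Jacobians. There is a number $\gamma$ such that*
$$
\mathsf W_i-\mathsf W_i^T=\gamma(\mathbf e_i\mathbf k_i^T-\mathbf k_i\mathbf e_i^T),\qquad i=1,\dots,\ell. \tag{6}
$$
*If (5) holds, there are also diagonal matrices $\mathsf A,\mathsf B$ such that*
$$
\mathsf H^0:=\mathsf A+\gamma\mathsf K,\qquad \mathsf H^1:=\mathsf K\mathsf B\mathsf K-\gamma\mathsf K \tag{7}
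$$
*both lie between $\mathsf M$ and $\chi\mathsf M$.*

**Theorem 1** *Suppose that the planes $\Pi_i:=\operatorname{span}\{\mathbf e_i,\mathbf k_i\}$ satisfy $\bigcap_i\Pi_i=\{\mathbf 0\}$, and fix a diagonal $\Delta\succ0$. Then $\Phi$ is a smooth reformulation for $\mathcal V_{\rm all}$ if and only if*

$$
\Phi(\mathbf a;\mathbf v)=\gamma\Phi_\Delta(\mathbf a;\mathbf v)+\sum_{i=1}^\ell\big[P_i(\mathbf a;v_i)+c_i(v_i)\big], \tag{8}
$$

*where $\gamma\in\mathbb R$, the gradients of the $P_i(\cdot;v)$ have a common Lipschitz constant, and $|P_i(\mathbf a;v)|\le c\,E_i(\mathbf a;v)^2$ for some constant $c$.*

Both proofs are in the Appendix. They first determine the gradients of the terms from the location of the optimum and then impose integrability, a strategy reminiscent of Osband's principle for scoring functions (Fissler and Ziegel 2016).

The hypothesis of Theorem 1 holds as soon as $\mathsf K_{ip}\mathsf K_{jq}\ne\mathsf K_{iq}\mathsf K_{jp}$ for four distinct indices, because then $\Pi_i\cap\Pi_j=\{\mathbf 0\}$. It is therefore generic for $\ell\ge4$. Since $\Phi_\Delta$ and $J$ agree at $\hat{\mathbf a}$, the theorem also shows that the value of any reformulation at the optimum is $\gamma\min J+\sum_ic_i(v_i)$.

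## 3 A best conditioned reformulation

The condition number of $\mathsf K$ under its best diagonal scaling is

$$
\kappa_d:=\min\{\kappa:\ \Delta\preceq\mathsf K\preceq\kappa\Delta\ \text{ for some diagonal }\Delta\succ0\}. \tag{9}
$$

The minimum exists by compactness and can be found by semidefinite programming. It exceeds one because $\mathsf K$ is not diagonal, and it is the same for $\mathsf K$ and $\mathsf K^{-1}$.

**Theorem 2** *Let $\mathcal V$ be any family of convex losses containing $\mathcal V_\epsilon$. The least condition number of a smooth reformulation for $\mathcal V$ is exactly $\kappa_d$. If $(\Delta,\kappa)$ attains the minimum in (9), an optimal reformulation is*

$$
\Phi^*:=\frac{\Phi_\Delta-\kappa\,\Phi_{\kappa\Delta}}{\kappa-1},\qquad \Delta\preceq\nabla^2\Phi^*\preceq\kappa\Delta. \tag{10}
$$

*Moreover, no smooth reformulation with finite condition number is twice differentiable in $\mathbf a$ for every $\mathbf v$.*

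*Proof* We start with the construction. A linear combination of smooth reformulations is again one, so only the bounds in (10) need checking. Since $0\le(v^\delta)''\le1/\delta$, almost everywhere we have

$$
\mathsf K-\Delta\preceq\nabla^2\Phi_\Delta\preceq(\mathsf K-\Delta)+(\mathsf K-\Delta)\Delta^{-1}(\mathsf K-\Delta)=\mathsf K\Delta^{-1}\mathsf K-\mathsf K. \tag{11}
$$

The matrix $\mathsf X:=\Delta^{-1/2}\mathsf K\Delta^{-1/2}$ has its spectrum in $[1,\kappa]$, so $\mathsf N:=(\mathsf X-\mathsf I)(\kappa\mathsf I-\mathsf X)\succeq0$. Applying (11) to $\Delta$ and to $\kappa\Delta$ gives

$$
(\kappa-1)\mathsf I+\mathsf N\ \preceq\ (\kappa-1)\,\Delta^{-1/2}\,\nabla^2\Phi^*\,\Delta^{-1/2}\ \preceq\ \kappa(\kappa-1)\mathsf I-\mathsf N,
$$

which proves (10).

For the lower bound, let $\Phi$ be any smooth reformulation satisfying (5). By Lemma 1, the matrices (7) are positive definite and

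$$
\chi^{-1}\mathsf H^0\preceq\mathsf H^1\preceq\chi\mathsf H^0. \tag{12}
$$

We show that this forces $\chi\ge\kappa_d$. Observe that

$$
\mathsf K^{-1}\mathsf H^1\mathsf K^{-1}=\mathsf B-\gamma\mathsf K^{-1},\qquad
\mathsf K^{-1}\mathsf H^0\mathsf K^{-1}=\mathsf K^{-1}\mathsf A\mathsf K^{-1}+\gamma\mathsf K^{-1}.
$$

This pair also satisfies (12), and it has the form (7) with $(\mathsf K,\gamma)$ replaced by $(\mathsf K^{-1},-\gamma)$. We may therefore assume $\gamma\ge0$.

Then $\mathsf H^1\succ0$ implies $\mathsf B\succ0$. With $\mathsf Y:=\mathsf B^{1/2}\mathsf K\mathsf B^{1/2}\succ0$, we have

$$
\mathsf B^{1/2}\mathsf H^0\mathsf B^{1/2}=\mathsf A\mathsf B+\gamma\mathsf Y,\qquad
\mathsf B^{1/2}\mathsf H^1\mathsf B^{1/2}=\mathsf Y^2-\gamma\mathsf Y.
$$

In particular, $\mathsf Y\succ\gamma\mathsf I$. Put $b:=\gamma(1+\chi^{-1})/2\le\gamma$, and let $\mathsf F$ be the diagonal matrix $\chi^{-1}\mathsf A\mathsf B+b^2\mathsf I$. After completing the squares, the two inequalities (12) read

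$$
(\mathsf Y-b\mathsf I)^2\succeq\mathsf F,\qquad(\mathsf Y-\chi b\mathsf I)^2\preceq\chi^2\mathsf F.
$$

The second shows that $\mathsf F\succeq0$. The square root preserves the order of positive semidefinite matrices (Bhatia 1997, Chap. V). Since $\mathsf Y-b\mathsf I\succ0$, and since $\mathsf S\preceq(\mathsf S^2)^{1/2}$ for every symmetric $\mathsf S$, we obtain

$$
b\mathsf I+\mathsf F^{1/2}\preceq\mathsf Y\preceq\chi\,(b\mathsf I+\mathsf F^{1/2}).
$$

Thus the diagonal matrix $\Delta':=\mathsf B^{-1}(b\mathsf I+\mathsf F^{1/2})$ satisfies $\Delta'\preceq\mathsf K\preceq\chi\Delta'$, and $\chi\ge\kappa_d$.

Finally, suppose that every $\Phi(\cdot;\mathbf v)$ is twice differentiable. The terms $G_i$ chosen in the proof of Lemma 1 are linear combinations of such functions, so they are twice differentiable too. By Rademacher's theorem, there is a point $\mathbf a$ in the positive orthant at which all the $\boldsymbol\omega_i$ are differentiable. Take $v_i\in\mathcal V_\epsilon$ with $C_i=a_i$ and $y_i=\mathbf k_i^T\mathbf a+\epsilon$. Then $Z_i(v_i)$ contains $\mathbf a+\mathbf h$ for all small $\mathbf h$ such that

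$$
h_i=0,\ \ \mathbf k_i^T\mathbf h\le0,\qquad\text{or}\qquad\mathbf k_i^T\mathbf h=0,\ \ h_i\le0.
$$

These directions span $\mathbb R^\ell$, so $\nabla^2G_i(\mathbf a;v_i)=D\boldsymbol\omega_i(\mathbf a)$. Summing over $i$ gives $\nabla^2\Phi(\mathbf a;\mathbf v)=0$, which contradicts the strong convexity implied by (5). □

The gradient of $\Phi^*$ costs two multiplications by $\mathsf K$ and $2\ell$ scalar evaluations, and its preconditioner is diagonal. Its ingredients are known: $-\Phi_{\kappa\Delta}$ is the forward-backward envelope of the dual of (1) in a diagonal metric, and subtracting two regularized functionals is the idea behind the D-gap function. The main content of Theorem 2 is that no other construction does better.

## 4 Reformulations for support vector regression

The proof of Theorem 2 lets the weights $C_i$ vary, so one might hope to escape it by designing a functional for a single loss. In this section, $C>0$ and $\epsilon\ge0$ are fixed, $v_i=C|y_i-\cdot\,|_\epsilon$, and the solution is written $\hat{\mathbf a}(\mathbf y)$.

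The relevant quantity is now

$$
\kappa_s:=\max_{\Sigma}\ \max_{\mathbf p\ne\mathbf 0}\ \frac{\mathbf p^T\mathsf K\mathbf p}{\mathbf p^T\Sigma\mathsf K\Sigma\mathbf p}, \tag{13}
$$

where $\Sigma$ ranges over the diagonal matrices with entries $\pm1$. It is a classical lower bound for $\kappa_d$ (Bauer 1963; McCarthy and Strang 1973). Indeed, $\kappa_s\le\kappa_d$ follows from $\Sigma\Delta\Sigma=\Delta$. Also, $\kappa_s>1$, as seen from the vectors $\mathbf e_i\pm\mathbf e_j$ with $i\ne j$ and $\mathsf K_{ij}\ne0$.

Averaging $\kappa_s^{-1}\Sigma\mathsf K\Sigma\preceq\mathsf K\preceq\kappa_s\Sigma\mathsf K\Sigma$ over $\Sigma$, and using $\mathsf K\preceq\ell\mathsf D$, we get

$$
\kappa_s^{-1}\mathsf D\preceq\mathsf K\preceq\min\{\kappa_s,\ell\}\,\mathsf D,\qquad\text{so that}\qquad\kappa_s\le\kappa_d\le\kappa_s\min\{\kappa_s,\ell\}. \tag{14}
$$

Example 2 gives a class of kernels for which $\kappa_s=\kappa_d$.

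The next lemma embeds a two-dimensional problem in every SVR problem. Let $\rho:=(\kappa_s-1)/(\kappa_s+1)\in(0,1)$. For $\mathbf t\in[0,1]^2$, define the Lipschitz map

$$
\boldsymbol\xi(\mathbf t):=
\begin{cases}
(t_1,0), & t_2\le\rho t_1,\\
(0,t_2), & t_1\le\rho t_2,\\
(t_1-\rho t_2,\ t_2-\rho t_1)/(1-\rho^2), & \text{otherwise.}
\end{cases} \tag{15}
$$

**Lemma 2** *There are a vector $\mathbf a^0$, nonzero vectors $\mathbf p^1,\mathbf p^2$ with disjoint supports, and outputs $\mathbf y(\mathbf t)$, each component of which depends on only one of $t_1,t_2$, such that*

$$
\hat{\mathbf a}(\mathbf y(\mathbf t))=\mathbf a^0+\xi_1(\mathbf t)\mathbf p^1+\xi_2(\mathbf t)\mathbf p^2,\qquad\mathbf t\in[0,1]^2. \tag{16}
$$

*Proof* Let $(\Sigma,\mathbf p)$ attain (13), with $\mathbf p$ scaled so that $|p_i|\le C$, and put $\mathbf g:=\mathsf K\mathbf p$. Changing the signs of both $p_i$ and $\Sigma_{ii}$ preserves the denominator in (13) and adds $4\mathsf K_{ii}p_i^2-4p_ig_i$ to the numerator. By maximality, $p_ig_i\ge0$. Hence there are signs $s_i$ with $s_ip_i\ge0$ and $s_ig_i\ge0$.

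Split the indices into two groups according to whether $\Sigma_{ii}=1$ or $\Sigma_{ii}=-1$. Write accordingly

$$
\mathbf p=\mathbf p^1+\mathbf p^2,\qquad \mathbf g=(1+\rho)(\mathbf g^1+\mathbf g^2).
$$

Both $\mathbf p^j$ are nonzero because $\kappa_s>1$. Stationarity of (13) in $\mathbf p$ gives $\mathsf K\Sigma\mathbf p=\Sigma\mathbf g/\kappa_s$, that is, $\mathsf K(\mathbf p^1-\mathbf p^2)=(1-\rho)(\mathbf g^1-\mathbf g^2)$. Therefore

$$
\mathsf K\mathbf p^1=\mathbf g^1+\rho\mathbf g^2,\qquad\mathsf K\mathbf p^2=\rho\mathbf g^1+\mathbf g^2.
$$

Set $\mathbf a^0:=-C\mathbf s$ and $\mathbf y(\mathbf t):=\mathsf K\mathbf a^0-\epsilon\mathbf s+t_1\mathbf g^1+t_2\mathbf g^2$. Let $w_1:=\xi_1+\rho\xi_2-t_1$ and $w_2:=\rho\xi_1+\xi_2-t_2$. From (15), we have $0\le\xi_j\le1$, $w_j\ge0$ and $\xi_jw_j=0$. If $\mathbf a$ denotes the right side of (16), then for $i$ in group $j$,

$$
-a_i=s_i(C-\xi_j|p_i|),\qquad\mathbf k_i^T\mathbf a-y_i=s_i(\epsilon+w_j|g_i^j|).
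$$

Thus $\partial v_i(\mathbf k_i^T\mathbf a)$ contains $s_iC$, and when $w_j=0$ it contains the whole segment between $0$ and $s_iC$. Since $\xi_jw_j=0$, it follows that $\mathbf a\in Z_i(v_i)$ for every $i$. □

### 4.1 Conditioning of additive functionals

The following bound needs neither convexity nor differentiability, and it holds in every norm. It applies in particular under (5), with $\|\mathbf a\|^2=\mathbf a^T\mathsf M\mathbf a/2$.

**Theorem 3** *Let $\Phi(\mathbf a;\mathbf y)=\sum_iG_i(\mathbf a;y_i)$ be real valued. Suppose that, for some norm and all $\mathbf a,\mathbf y$,*

$$
\|\mathbf a-\hat{\mathbf a}(\mathbf y)\|^2\le\Phi(\mathbf a;\mathbf y)-\Phi(\hat{\mathbf a}(\mathbf y);\mathbf y)\le\chi\|\mathbf a-\hat{\mathbf a}(\mathbf y)\|^2. \tag{17}
$$

*Then $\chi\ge(\kappa_s+1)/2$.*

*Proof* Use the outputs of Lemma 2. Let $m(\mathbf t)$ be the minimum of $\Phi(\cdot;\mathbf y(\mathbf t))$, and let $R(\mathbf a;\mathbf t):=\Phi(\mathbf a;\mathbf y(\mathbf t))-m(\mathbf t)$. For a rectangle $Q=[t_1,t_1']\times[t_2,t_2']\subset[0,1]^2$, define

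$$
\mu(Q):=m(t_1',t_2)+m(t_1,t_2')-m(t_1,t_2)-m(t_1',t_2').
$$

This quantity is additive under subdivision of rectangles. Since $\Phi(\mathbf a;\mathbf y(\mathbf t))$ is a function of $(\mathbf a,t_1)$ plus a function of $(\mathbf a,t_2)$, for every $\mathbf a$ we have

$$
\mu(Q)=R(\mathbf a;t_1,t_2)+R(\mathbf a;t_1',t_2')-R(\mathbf a;t_1',t_2)-R(\mathbf a;t_1,t_2'). \tag{18}
$$

We estimate $\mu([0,1]^2)$ in two ways. Put $N_\pm:=\|\mathbf p^1\pm\mathbf p^2\|^2>0$.

First, apply (18) to the unit square with $\mathbf a=\mathbf a^0+(\mathbf p^1+\mathbf p^2)/2$. At the four corners, in the order of (18), $\boldsymbol\xi$ equals $(0,0)$, $(1,1)/(1+\rho)$, $(1,0)$ and $(0,1)$. By (17),

$$
\mu([0,1]^2)\ge\Big[\frac14+\Big(\frac1{1+\rho}-\frac12\Big)^2\Big]N_+-\frac\chi2N_-\ \ge\ \frac{N_+}{2(1+\rho)^2}-\frac\chi2N_-. \tag{19}
$$

Second, divide the unit square into $n^2$ equal squares. The third region in (15) has area $1-\rho$, so its closure contains $(1-\rho)n^2+O(n)$ of them. For each of these, take for $\mathbf a$ the solution at the center. Then (17) and (18) give

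$$
\mu(Q)\le\frac1{2n^2}\Big[\frac{\chi N_+}{(1+\rho)^2}-\frac{N_-}{(1-\rho)^2}\Big].
$$

Merge the squares contained in the first region into one rectangle per column, and those contained in the second region into one rectangle per row. Together with the squares that cross a boundary between regions, this leaves $O(n)$ rectangles. On each of them, $\boldsymbol\xi$ varies by $O(1/n)$. Taking for $\mathbf a$ the solution at a corner shows that each has $|\mu|=O(1/n^2)$. Summing and letting $n\to\infty$, we obtain

$$
\mu([0,1]^2)\le\frac{(1-\rho)\chi N_+}{2(1+\rho)^2}-\frac{N_-}{2(1-\rho)}. \tag{20}
$$

Comparing (19) with (20) yields

$$
\big(1-(1-\rho)\chi\big)\Big[\frac{N_+}{(1+\rho)^2}+\frac{N_-}{1-\rho}\Big]\le0.
$$

Hence $\chi\ge1/(1-\rho)=(\kappa_s+1)/2$. □

### 4.2 Contraction of additive fixed-point equations

The algebraic characterization can be written as $\mathbf a=\mathbf a-\mathbf E$, whose right side is also additive over the examples. We now ask how strongly any such map can contract.

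**Theorem 4** *Let $\mathbf T(\mathbf a;\mathbf y)=\sum_i\mathbf T_i(\mathbf a;y_i)$, with arbitrary maps $\mathbf T_i(\cdot;y_i):\mathbb R^\ell\to\mathbb R^\ell$. Suppose that, for some norm and all $\mathbf a,\mathbf y$,*

$$
\|\mathbf T(\mathbf a;\mathbf y)-\hat{\mathbf a}(\mathbf y)\|\le q\,\|\mathbf a-\hat{\mathbf a}(\mathbf y)\|. \tag{21}
$$

*Then*

$$
q\ge\frac{\sqrt{\kappa_s}-1}{\sqrt{\kappa_s}+1}.
$$

*Conversely, $q=(\sqrt{\kappa_d}-1)/(\sqrt{\kappa_d}+1)$ is achieved by*

$$
\mathbf T=\mathbf a-2(\mathsf K+\Delta)^{-1}\Delta\mathbf E,\qquad\text{where}\quad\kappa_d^{-1/2}\Delta\preceq\mathsf K\preceq\kappa_d^{1/2}\Delta. \tag{22}
$$

*Proof* Use Lemma 2, and fix $\mathbf a:=\mathbf a^0+\mathbf p^1$. This point is the solution for both $\mathbf t=(1,0)$ and $\mathbf t=(1,\rho)$, so (21) makes it a fixed point in both cases. By additivity, for every $t_1$,

$$
\mathbf T(\mathbf a;\mathbf y(t_1,0))=\mathbf T(\mathbf a;\mathbf y(t_1,\rho)).
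$$

For $0\le t_1\le\rho^2$, the solutions for these two output vectors are $\mathbf a^0+t_1\mathbf p^1$ and $\mathbf a^0+\rho\mathbf p^2$. The triangle inequality and (21) give

$$
\|t_1\mathbf p^1-\rho\mathbf p^2\|\le q\big[(1-t_1)\|\mathbf p^1\|+\|\mathbf p^1-\rho\mathbf p^2\|\big].
$$

Take $t_1=0$ and $t_1=\rho^2$, and in each case add the inequality with the two groups exchanged. Writing $\alpha:=\|\mathbf p^1\|+\|\mathbf p^2\|$, $\beta:=\|\mathbf p^1-\rho\mathbf p^2\|+\|\mathbf p^2-\rho\mathbf p^1\|$ and $\sigma:=\sqrt{1-\rho^2}$, we find

$$
\rho\alpha\le q(\alpha+\beta),\qquad\rho\beta\le q(\sigma^2\alpha+\beta).
$$

Adding $\sigma$ times the first inequality to the second gives $\rho(\sigma\alpha+\beta)\le q(1+\sigma)(\sigma\alpha+\beta)$. Thus $q\ge\rho/(1+\sigma)$, which is the stated bound.

The map (22) is additive. The $i$-th component of $(\mathsf K+\Delta)\mathbf T$ is $u_i-2\delta_i(v_i^{\delta_i})'(u_i)$, where $\mathbf u=(\mathsf K-\Delta)\mathbf a$, and this is a $1$-Lipschitz function of $u_i$. Hence, in the norm $\|\Delta^{-1/2}(\mathsf K+\Delta)\mathbf a\|_2$, the Lipschitz constant of $\mathbf T$ is at most $\|(\mathsf X-\mathsf I)(\mathsf X+\mathsf I)^{-1}\|_2$, with $\mathsf X=\Delta^{-1/2}\mathsf K\Delta^{-1/2}$. The spectrum of $\mathsf X$ lies in $[\kappa_d^{-1/2},\kappa_d^{1/2}]$, and $\hat{\mathbf a}$ is a fixed point, which completes the proof. □

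The map (22) is the Peaceman–Rachford iteration (Lions and Mercier 1979), and its rate is that of Giselsson and Boyd (2017). The new part of Theorem 4 is the lower bound.

Recall that $(\sqrt\chi-1)/(\sqrt\chi+1)$ is a lower bound on the dimension-free rate that a first-order method can guarantee for all smooth functions of condition number $\chi$ (Nesterov 2004). By Theorem 2, applying such a guarantee to any smooth reformulation for weighted SVR cannot improve on the rate of (22).

## 5 Examples

*Example 1 (The original reformulation)* Take $\Delta=\delta\mathsf D\prec\mathsf K$ and $\mathsf M=\mathsf K-\Delta$. By (11), $\Phi_\Delta$ has condition number at most $\lambda_{\max}(\mathsf D^{-1}\mathsf K)/\delta$. As $\delta$ increases to $\lambda_{\min}(\mathsf D^{-1}\mathsf K)$, this tends to the condition number of the normalized kernel matrix. By (14), the limit is at most $\ell\kappa_s$; compare van der Sluis (1969). Thus the functional of Dinuzzo and De Nicolao, suitably tuned and preconditioned, is within a factor $2\ell$ of the best one even for a fixed SVR loss. If $\mathsf D$ is replaced by an optimal diagonal, the limit is $\kappa_d$.

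*Example 2 (Totally positive kernels)* Suppose that $\mathsf K$ and $\mathsf L:=\Sigma\mathsf K^{-1}\Sigma$ have nonnegative entries for some sign matrix $\Sigma$. Then $\kappa_s=\kappa_d$. This goes back to Bauer (1963), and we recall the argument.

Let $\mathbf p>\mathbf 0$ be the Perron vector of the irreducible matrix $\mathsf L\mathsf K$, with eigenvalue $\lambda$, and define a diagonal $\Delta$ by $\Delta\mathbf p=\mathsf K\mathbf p$. The nonnegative matrices $\Delta^{-1}\mathsf K$ and $\mathsf L\Delta$ have the positive eigenvector $\mathbf p$, so their spectral radii are $1$ and $\lambda$. This gives $\lambda^{-1}\Delta\preceq\mathsf K\preceq\Delta$, and hence $\kappa_d\le\lambda$. On the other hand, $\mathsf K\mathbf p=\lambda\Sigma\mathsf K\Sigma\mathbf p$ gives $\kappa_s\ge\lambda$.

By Cramer's rule, the sign condition holds when all minors of $\mathsf K$ are nonnegative, as for the Gaussian kernel on ordered real inputs (Karlin 1968). It is preserved by Kronecker products, so it also holds for the Gaussian kernel on a Cartesian grid in any dimension. In all these cases, Theorem 3 is sharp up to a factor of two, and (22) is an optimal additive fixed-point equation.

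*Example 3 (Gaussian kernel on a uniform grid)* For real inputs with spacing $h$ and kernel width $w$, we have $\mathsf K_{ij}=\theta^{(i-j)^2}$, where $\theta=e^{-h^2/(2w^2)}$. The eigenvalues lie between the extreme values of $\sum_{n\in\mathbb Z}\theta^{n^2}\cos nx$. By the Jacobi triple product, these are taken at $x=0$ and $x=\pi$. They are approached by the Rayleigh quotients of the constant and alternating vectors, so

$$
\lim_{\ell\to\infty}\kappa_s=\lim_{\ell\to\infty}\kappa_d=\frac{\sum_n\theta^{n^2}}{\sum_n(-1)^n\theta^{n^2}}.
$$

By Poisson summation, this ratio is asymptotic to $\frac12e^{\pi^2w^2/(2h^2)}$ as $h/w\to0$. For $w=2h$, it is already about $1.9\times10^8$.

*Example 4 (Huber's loss)* For $\tau>0$, the relation $-a_i=(v^\tau)'(\mathbf k_i^T\mathbf a)$ is equivalent to $-a_i\in\partial v(\mathbf k_i^T\mathbf a+\tau a_i)$. Huber's loss with weight $C$ and threshold $d$ is the envelope of $Cd\,|y-\cdot\,|$ with $\tau=1/C$. It therefore has the same coefficients as the absolute loss with kernel matrix $\mathsf K+\mathsf I/C$, and Theorems 3 and 4 apply with that matrix. If the thresholds may vary among the examples, Theorem 2 shows that the least condition number is exactly the value of $\kappa_d$ for $\mathsf K+\mathsf I/C$.

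## 6 Conclusions

For a generic kernel matrix, moving a diagonal from the kernel into the loss is the only additive way to smooth all convex losses exactly, up to scaling, constants and penalties on the optimality equations. For every irreducible positive definite kernel matrix, the best condition number of such a reformulation is $\kappa_d$, and a finite condition number rules out second derivatives everywhere. Tailoring the construction to one SVR loss does not remove the dependence on the conditioning of the kernel matrix.

Two questions remain open. For a fixed loss, the lower bounds involve $\kappa_s$ and the constructions involve $\kappa_d$. We have not closed the gap (14) between them in general, nor removed the factor of two in Theorem 3. Second, our results concern functionals of the coefficient vector, measured in a metric that does not depend on the outputs. They do not cover auxiliary variables or metrics that adapt during the computation, as in Newton and interior point methods, and it would be useful to know how much these can gain.

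## Appendix

*Proof of Lemma 1* Fix $\bar v\in\mathcal V$ and replace $G_i(\cdot;v)$ by

$$
G_i(\cdot;v)-G_i(\cdot;\bar v)+\frac1\ell\Phi(\cdot;\bar v,\dots,\bar v).
$$

This leaves $\Phi$ unchanged. Since $G_i(\cdot;v)-G_i(\cdot;\bar v)$ is a difference of two functions $\Phi(\cdot;\mathbf v)$, the gradients of the new terms have a common Lipschitz constant $L$.

Let $\mathbf a\in U$. By richness, there are losses $v_j$ with $\mathbf a\in Z_j(v_j)$ for every $j$. Then $\mathbf a=\hat{\mathbf a}(\mathbf v)$, so that

$$
\sum_j\nabla G_j(\mathbf a;v_j)=\mathbf 0.
$$

The identity persists when $v_i$ alone is replaced by any $v$ with $\mathbf a\in Z_i(v)$. Hence $\nabla G_i(\mathbf a;v)$ has the same value $\boldsymbol\omega_i(\mathbf a)$ for all such $v$, and $\sum_i\boldsymbol\omega_i=\mathbf 0$.

By richness again, $\boldsymbol\omega_i$ is $L$-Lipschitz within $U$ on each hyperplane with normal $\mathbf e_i$ or $\mathbf k_i$. These normals are independent, so every displacement splits linearly into one orthogonal to $\mathbf e_i$ and one orthogonal to $\mathbf k_i$. Thus $\boldsymbol\omega_i$ is locally Lipschitz, with a constant depending only on $L$ and $\mathsf K$. This proves part 1.

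For part 2, the difficulty is that $G_i(\cdot;v)$ need not have a Hessian at any point of $Z_i(v)$. We therefore average over thin slabs. Fix $s\in\{0,1\}$, and let $\mathbf n_i:=\mathbf e_i$ if $s=0$ and $\mathbf n_i:=\mathbf k_i$ if $s=1$. For small $\eta>0$, consider the finitely many slabs

$$
\{\mathbf a:\ m\eta\le\mathbf n_i^T\mathbf a<(m+1)\eta\},\qquad m\in\mathbb Z,
$$

that meet the support of $\varphi$. For each of them, let $v_{i,m}$ be a loss provided by richness for the hyperplane $\mathbf n_i^T\mathbf a=m\eta$. On that slab, put

$$
\mathbf g_i^\eta(\mathbf a):=\nabla G_i(\mathbf a;v_{i,m}),\qquad\mathsf S_i^\eta(\mathbf a):=\nabla^2G_i(\mathbf a;v_{i,m}).
$$

The Hessian exists almost everywhere, is symmetric, and has norm at most $L$. Along some sequence $\eta\to0$, the averages $\int\varphi\,\mathsf S_i^\eta$ therefore converge to symmetric matrices $\mathsf H_i^s$.

At almost every point of the support, $\sum_i\mathsf S_i^\eta$ is the Hessian of one of finitely many functions $\Phi(\cdot;\mathbf v)$. Consequently, if (5) holds, then

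$$
\mathsf M\preceq\sum_i\mathsf H_i^s\preceq\chi\mathsf M. \tag{23}
$$

Every point of the support is within $O(\eta)$ of a point of $U$ on the hyperplane of its slab, where $\nabla G_i(\cdot;v_{i,m})=\boldsymbol\omega_i$. Hence $\mathbf g_i^\eta\to\boldsymbol\omega_i$ uniformly on the support. If $\boldsymbol\tau\perp\mathbf n_i$, each line parallel to $\boldsymbol\tau$ stays in one slab. Integration by parts along these lines gives

$$
\int\varphi\,\mathsf S_i^\eta\boldsymbol\tau=-\int(\partial_{\boldsymbol\tau}\varphi)\,\mathbf g_i^\eta\ \longrightarrow\ -\int(\partial_{\boldsymbol\tau}\varphi)\,\boldsymbol\omega_i=\mathsf W_i\boldsymbol\tau.
$$

So $\mathsf H_i^s-\mathsf W_i$ vanishes on $\mathbf n_i^\perp$, and there are vectors $\mathbf u_i^0,\mathbf u_i^1$ such that

$$
\mathsf H_i^0=\mathsf W_i+\mathbf u_i^0\mathbf e_i^T,\qquad\mathsf H_i^1=\mathsf W_i+\mathbf u_i^1\mathbf k_i^T. \tag{24}
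$$

The difference of these two matrices is symmetric and vanishes on $\{\mathbf e_i,\mathbf k_i\}^\perp$. Hence, for some numbers $\alpha_i,\beta_i,\gamma_i$,

$$
\mathbf u_i^0\mathbf e_i^T-\mathbf u_i^1\mathbf k_i^T=\alpha_i\mathbf e_i\mathbf e_i^T+\gamma_i(\mathbf e_i\mathbf k_i^T+\mathbf k_i\mathbf e_i^T)-\beta_i\mathbf k_i\mathbf k_i^T.
$$

By linear independence, $\mathbf u_i^0=\alpha_i\mathbf e_i+\gamma_i\mathbf k_i$ and $\mathbf u_i^1=\beta_i\mathbf k_i-\gamma_i\mathbf e_i$. Let $\mathsf A,\mathsf B,\Gamma$ be the diagonal matrices with entries $\alpha_i,\beta_i,\gamma_i$. Summing (24) and using $\sum_i\mathsf W_i=0$, we get

$$
\sum_i\mathsf H_i^0=\mathsf A+\mathsf K\Gamma,\qquad\sum_i\mathsf H_i^1=\mathsf K\mathsf B\mathsf K-\Gamma\mathsf K.
$$

Symmetry of the first sum means that $\mathsf K_{ij}(\gamma_i-\gamma_j)=0$ for all $i,j$. By irreducibility, $\Gamma=\gamma\mathsf I$. Together with (23), this proves the assertion about (7). Finally, (6) is the symmetry of $\mathsf H_i^0$ in (24). □

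*Proof of Theorem 1* Suppose that (8) holds. Since $E_i$ is Lipschitz and vanishes on $Z_i(v)$, the bound on $P_i$ forces $\nabla P_i=\mathbf 0$ there. Hence $\Phi$ is a smooth reformulation.

Conversely, let $\Phi$ be a smooth reformulation for $\mathcal V_{\rm all}$. Lemma 1 applies on every ball with the same constants, so the fields $\boldsymbol\omega_i$ are defined and Lipschitz on all of $\mathbb R^\ell$. By (6), every smooth average of the $\ell$-tuple $(D\boldsymbol\omega_i-D\boldsymbol\omega_i^T)_i$ lies in one fixed line. The tuple itself therefore lies in that line almost everywhere:

$$
D\boldsymbol\omega_i-D\boldsymbol\omega_i^T=\gamma(\mathbf a)\,(\mathbf e_i\mathbf k_i^T-\mathbf k_i\mathbf e_i^T), \tag{25}
$$

where $\gamma(\cdot)$ is bounded, measurable, and independent of $i$.

Write $f_i:=\mathbf k_i^T\mathbf a$ and regard $\boldsymbol\omega_i$ as a differential form. Then (25) says that $d\boldsymbol\omega_i=\gamma\,df_i\wedge da_i$. Differentiating in the sense of distributions gives $d\gamma\wedge df_i\wedge da_i=0$. Thus $\partial_{\boldsymbol\tau}\gamma=0$ for every $\boldsymbol\tau\in\Pi_i^\perp$. By hypothesis, these subspaces together span $\mathbb R^\ell$, so $\gamma$ is constant.

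Let $G_i^\Delta$ be the $i$-th term of (4). On $Z_i(v)$, we have $(v^{\delta_i})'(f_i-\delta_ia_i)=-a_i$, and therefore

$$
\nabla G_i^\Delta(\mathbf a;v)=\boldsymbol\omega_i^\Delta(\mathbf a):=\tfrac12(f_i\mathbf e_i-a_i\mathbf k_i).
$$

These fields sum to zero and satisfy (25) with $\gamma=1$. Hence $\boldsymbol\omega_i-\gamma\boldsymbol\omega_i^\Delta$ has a symmetric Jacobian, and so it is the gradient of a function $h_i$. The integration constants can be chosen so that $\sum_ih_i=0$. The functions

$$
F_i(\cdot;v):=G_i(\cdot;v)-\gamma G_i^\Delta(\cdot;v)-h_i
$$

have uniformly Lipschitz gradients that vanish on $Z_i(v)$, and $\Phi=\gamma\Phi_\Delta+\sum_iF_i$.

Choose $\mathbf d$ with $d_i=1$ and $\mathbf k_i^T\mathbf d=\delta_i$. By (3), $E_i(\mathbf a+t\mathbf d;v)=E_i(\mathbf a;v)+t$. It follows that

$$
\pi(\mathbf a):=\mathbf a-E_i(\mathbf a;v)\,\mathbf d
$$

is a Lipschitz map into $Z_i(v)$. The function $F_i(\pi(\cdot);v)$ then has zero derivative everywhere, so it equals a constant $c_i(v)$. Taylor's inequality at $\pi(\mathbf a)$ gives

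$$
|F_i(\mathbf a;v)-c_i(v)|\le c\,E_i(\mathbf a;v)^2,
$$

with $c$ independent of $\mathbf a$ and $v$. Setting $P_i:=F_i-c_i$ proves (8). □
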